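# NECESSARY AND SUFFICIENT CONDITIONS FOR A BOUNDED DUALITY GAP IN LARGE-SCALE SEPARABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bertsekas and Sandell bounded the duality gap of a separable problem independently of the number of terms, under a domination assumption on the constraints. We ask how much of that assumption is necessary. We consider $I$ units drawn from finitely many compact types and coupled by $m$ inequalities, and take the worst gap over all feasible right-hand sides and all continuous unit costs with values in $[0,1]$. This gap is either bounded, or at least $I-m$ for infinitely many $I$. For types with finitely many connected components, we give necessary and sufficient conditions for the first alternative. For a single connected type, the condition is that the domination assumption, stated in resource space, holds for some finite group of units. Lipschitz costs admit intermediate growth rates, and for one type we give a sharp estimate under a growth and independence condition.

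## 1. INTRODUCTION

Dual methods for large nonconvex separable problems are usually justified by the fact that the duality gap does not grow with the number of terms. The Shapley-Folkman theorem, used for this purpose by Aubin and Ekeland [2], gives a solution of the convexified problem in which only a few units mix several decisions. That solution must still be made feasible. Bertsekas and Sandell [1] did this by means of their Assumption A3, under which a mixture can be replaced by a single decision that uses no more of any resource. Their estimate holds for every feasible right-hand side and needs no continuity modulus for the costs.

The constant in such estimates has since been improved [3], [4], [5]. Other ways of controlling the gap or recovering feasibility include tightening the constraints [6], smoothness hypotheses [7], and the presence of many convex units [8]. For pure integer programs with integer data, the proximity theorem of [9] gives a bounded gap without A3, although such arguments meet obstacles when continuous variables are present [10]. All of these are sufficient conditions. We know of no earlier result that identifies the constraints for which the conclusion of [1] is true.

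Our purpose is to identify them when the units belong to finitely many types, each with finitely many connected components. This includes compact mixed-integer polynomial units. Two conditions emerge, one arithmetic and one geometric. If either fails, the worst gap per unit does not even tend to zero.

For example, let each unit make either one of two products, in any amount up to 1, and let the demands be $I-1$ and $1/2$. In a feasible plan some unit makes the second product, so the other $I-1$ units produce $(1,0)$. In the convexified problem, half a unit may produce $(0,1)$ while $I-1/2$ units produce $(1-\frac{1}{2I-1},0)$. A cost that vanishes at these last two outputs and equals 1 at $(1,0)$ gives a gap of $I-1$, with only two linear coupling constraints.

## 2. AN ALTERNATIVE FOR THE DUALITY GAP

The primal and dual problems are

$$\text{(P)}\qquad \text{minimize}\ \sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_{i=1}^I h_i(x_i)\le b,$$

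$$\text{(D)}\qquad \text{maximize}\ \sum_{i=1}^I\inf_{x\in X_i}[f_i(x)+\mu'h_i(x)]-\mu'b\quad\text{subject to}\quad\mu\ge0.$$

Here $b\in R^m$, and vectors are compared componentwise. We keep the first two assumptions of [1], the second in an equivalent form.

**Assumption A1:** Problem (P) is feasible.

**Assumption A2:** Each $X_i$ is a nonempty compact subset of a Euclidean space, and $f_i$ and $h_i$ are continuous on it.

Assumption A3 of [1] requires that for each $\tilde x\in\mathrm{conv}(X_i)$ some $x\in X_i$ satisfy $h_i(x)\le\tilde h_i(\tilde x)$, where $\tilde h_i$ is the componentwise convex envelope of $h_i$. It implies the following condition, and coincides with it when $h_i$ is linear.

**Condition A3\*:** The set $h_i(X_i)+R^m_+$ is convex.

We assume neither A3 nor A3\*.

A *relaxed solution* is a family of finitely supported probability measures $\pi_i$ on the sets $X_i$ with $\sum_i\int h_i\,d\pi_i\le b$. Under A1 and A2, $\sup(D)$ is the least expected cost of a relaxed solution ([1], Eq. 10). We also use the following theorem (see [1], [2]).

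**Shapley-Folkman Theorem:** If $Y_i\subset R^d$, each point of $\sum_i\mathrm{conv}(Y_i)$ is a sum of points $y_i\in\mathrm{conv}(Y_i)$, all but at most $d$ of which lie in $Y_i$.

Fix a list of *types* $(X^t,h^t)$, $t=1,\dots,T$, satisfying A2, and put $S_t=h^t(X^t)$. Define

$$\Gamma(I)=\sup\,[\inf(P)-\sup(D)], \tag{1}$$

where the supremum is over all problems with $I$ units of these types that satisfy A1, A2, and $0\le f_i\le1$. The normalization corresponds to the bound $\rho_i\le\sup f_i-\inf f_i$ of [1]. Under A3, that paper gives $\Gamma(I)\le m+1$.

We record types and resources together in $R^T\times R^m$. With $e_t$ and $e_\ell$ denoting coordinate vectors, let

$$G=\bigcup_{t=1}^T\{e_t\}\times S_t,\qquad u_\ell=(0,e_\ell),\quad \ell=1,\dots,m.$$

A *slack* is a nonnegative combination of the $u_\ell$. Let $\Sigma$ consist of all sums of a slack and finitely many elements of $G$, possibly none. Thus $(n,b)\in\Sigma$ exactly when $b$ is feasible for a problem with $n_t$ units of type $t$. The set $\Sigma$ is closed, and $\Sigma+\Sigma\subset\Sigma$. Let $K$ be the convex cone that it generates.

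A list $g_1,\dots,g_s$ of elements of $G$, with repetitions allowed, *repairs* a vector $z\in K$ if

$$z+g_1+\dots+g_s\in\Sigma. \tag{2}$$

The repair is *minimal* if no proper sublist repairs $z$. Let $r\le\infty$ be the supremum of the lengths of all minimal repairs. This number is analogous to the $\omega$-invariant of factorization theory [11].

**Proposition 1:** For every finite list of types satisfying A2,

$$r\le\sup_I\Gamma(I)\le r+m+1. \tag{3}$$

If $r=\infty$, then $\Gamma(I)\ge I-m$ for infinitely many $I$.

**Proof:** For the upper bound we begin as in [1]. The Shapley-Folkman theorem in $R^{m+1}$ gives an optimal relaxed solution in which every unit outside a set $\bar I$ of at most $m+1$ indices takes a single decision $\bar x_i$. Let $g_i\in G$ represent these decisions, and let $n$ be the vector of type counts. Then

$$z=(n,b)-\sum_{i\notin\bar I}g_i$$

lies in $K$, and by A1 the $g_i$ repair it. Choose at most $r$ of them that still repair it. By Eq. 2, the corresponding units and those of $\bar I$ can be given new decisions so that the whole solution is feasible. These units cost at most $r+m+1$ in total, and the others cost at most $\sup(D)$.

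For the lower bound, call a vector *short* if it is the sum of a slack and at most $m$ vectors $(e_t,y)$ with $y\in\mathrm{conv}(S_t)$. We first show that every minimal repair is contained in a minimal repair of a short vector.

Let $g_1,\dots,g_s$ be a minimal repair of $z$. The type coordinates of $z$ are integers, so the Shapley-Folkman theorem in $R^m$ gives

$$z=z'+g'_1+\dots+g'_p,$$

with $z'$ short and $g'_j\in G$. The combined list of the $g_i$ and $g'_j$ repairs $z'$. Any sublist that repairs $z'$ contains every $g_i$, since otherwise adding the missing $g'_j$ would give a shorter repair of $z$. This proves the assertion.

Now let $g_1,\dots,g_s$, with $s\ge1$, be a minimal repair of a short vector $z$, and write $g_i=(e_{t_i},y_i)$. The vector $(n,b)=z+\sum g_i$ defines a feasible problem with $s\le I\le s+m$ units, the first $s$ having types $t_1,\dots,t_s$.

No feasible solution has $h_i(x_i)=y_i$ for an index $i\le s$, since $g_i$ could then be removed from the repair. By compactness there is $\varepsilon>0$ such that $|h_i(x_i)-y_i|\ge\varepsilon$ for all feasible solutions and all $i\le s$. Set

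$$f_i(x)=\min\{1,\ |h_i(x)-y_i|/\varepsilon\}\quad(i\le s),\qquad f_i=0\quad(i>s).$$

Then $\inf(P)=s$. The decomposition $z+\sum g_i$ gives a relaxed solution of cost zero. Hence $\Gamma(I)\ge s\ge I-m$, which proves both remaining statements. Q.E.D.

Thus the worst gap per unit, $\Gamma(I)/I$, either is $O(1/I)$ or has upper limit 1. In particular, a uniformly vanishing gap per unit is possible only if the total gap is bounded.

## 3. CONDITIONS FOR A BOUNDED DUALITY GAP

In this section we add the following.

**Assumption A4:** Each $S_t$ has finitely many connected components.

Let $G_1,\dots,G_q$ be the components of $G$, and put $G_{q+\ell}=\{u_\ell\}$. We call these $q+m$ compact sets *modes*. For a set $J$ of mode indices, define

$$C_J=\sum_{j\in J}\mathrm{conv}(G_j),\qquad L_J=\sum_{j\in J}\mathrm{span}(G_j-G_j).$$

Note that $C_J\subset\Sigma+L_J$, and that any two points of $C_J$ differ by an element of $L_J$.

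A *face* of $K$ is a convex subcone $F$ such that $v,v'\in K$ and $v+v'\in F$ imply $v,v'\in F$. We write $F(A)$ for the smallest face containing a set or a point $A$. The following standard facts will be used.

- A face satisfies $F=K\cap\mathrm{span}(F)$, and is generated by the elements of the modes that lie in it. In particular, distinct nested faces have different dimensions.
- Every $w\in K$ lies in the relative interior of $F(w)$.
- For $A\subset G$, some finite sum $w$ of elements of $A$ satisfies $F(w)=F(A)$. For each $J$, some $w\in C_J$ satisfies $F(w)=F(\bigcup_{j\in J}G_j)$.

Let $J(F)$ index the modes that meet $F$. Call $F$ *complete* if it contains all of these modes. There are finitely many complete faces. For each one, choose $g_j\in G_j$ and set

$$V_F=L_{J(F)}+\mathrm{span}\{u_\ell\mid u_\ell\in F\},\qquad \Lambda_F=V_F+\sum_{j\in J(F)}\mathbb Z\,g_j.$$

The group $\Lambda_F$ does not depend on the choice of the $g_j$, and it contains $\Sigma\cap F$. Our two conditions are as follows.

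**Condition B1:** For every complete face $F$, the group $\Lambda_F$ is closed.

**Condition B2:** There is a positive integer $k$ such that, for every $J$,

$$z\in K\cap(\Sigma+L_J),\quad w\in C_J\quad\Longrightarrow\quad z+kw\in\Sigma. \tag{4}$$

Condition B1 says that the finitely generated group $\Lambda_F/V_F$ is discrete. Equivalently, the linear relations among the $g_j$ modulo $V_F$ are spanned by relations with integer coefficients. Condition B2 concerns a relaxed plan that differs from a feasible one by a displacement parallel to certain modes. It requires that $k$ additional units in each of those modes make the plan feasible, whatever their average position.

For finite sets $X^t$, we have $L_J=\{0\}$ and B2 is automatic. Condition B1 then holds for rational data, in agreement with [9]. It fails for $X=\{0,1,\sqrt2\}$ with $h(x)=(x,-x)$, which models an equality constraint.

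With the same $h$, take the set $X=\{0\}\cup[\alpha,\beta]$, $0<\alpha<\beta$, used as an illustration in [1]. Here A3 fails but both conditions hold. Each group $\Lambda_F/V_F$ is generated by one element, which gives B1. For B2 we may assume that $J$ contains the interval and that $z$ has only one mixing unit. That unit can be moved to one of $0$ and $\beta$ so that $k\ge2\beta/(\beta-\alpha)$ units in the interval absorb the difference.

**Proposition 2:** For a finite list of types satisfying A2 and A4, $\Gamma$ is bounded if and only if B1 and B2 hold.

**Proof:** By Proposition 1, we must show that B1 and B2 together are equivalent to $r<\infty$.

*Necessity of B2.* Suppose that $r<\infty$, and replace $r$ by 1 if it is zero. For nonempty $A\subset G$, let $U(A)$ be the set of $z\in K$ that can be repaired by a list from $A$. We claim that

$$U(A)=U(G\cap F(A)). \tag{5}$$

One inclusion is clear. For the other, put $F=F(A)$, and suppose that $z\in K$ and $z+\sigma_0\in\Sigma$, where $\sigma_0$ is a sum of elements of $G\cap F$. Choose a finite sum $w$ of elements of $A$ with $F(w)=F$. Since $w-\alpha_0\sigma_0\in F$ for small $\alpha_0>0$, we can write

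$$w=\sum_{l=0}^p\alpha_l\sigma_l,\qquad \alpha_l>0,\quad\sigma_l\in\Sigma\cap F.$$

By Dirichlet's simultaneous approximation theorem, there are integers $N\to\infty$ and positive integers $n_l=n_l(N)$ with $n_l-N\alpha_l\to0$ for all $l$. The vectors $\eta_N=\sum_l(n_l-N\alpha_l)\sigma_l$ lie in $\mathrm{span}(F)$ and tend to zero. Hence $z+w+\eta_N\in K$ for large $N$. Moreover,

$$(z+w+\eta_N)+(N-1)w=z+\sum_l n_l\sigma_l\in\Sigma.$$

At most $r$ terms of this repair suffice, and they can be completed to $r$ copies of $w$. Thus $z+(r+1)w+\eta_N\in\Sigma$. Since $\Sigma$ is closed, $z+(r+1)w\in\Sigma$, which proves Eq. 5.

Next let $A$ be compact, and let $A^\varepsilon$ be its $\varepsilon$-neighborhood in $G$. The faces $F(A^\varepsilon)$ are nested, so they coincide for all small $\varepsilon$. Let $A^+$ be the intersection of $G$ with this common face. It is compact and contains a neighborhood of $A$ in $G$.

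If $z\in U(A^+)$, then by Eq. 5 it has a repair by at most $r$ elements of $A^\varepsilon$, for every small $\varepsilon$. Passing to a convergent subsequence as $\varepsilon\to0$, we obtain

$$U(A^+)=U(A). \tag{6}$$

It suffices to prove Eq. 4 for nonempty $J\subset\{1,\dots,q\}$, since the remaining modes contribute only slack. Choose any $g_j\in G_j$ for $j\in J$. Starting from $A=\{g_j\mid j\in J\}$, iterate the operation $A\mapsto A^+$. The faces generated increase, so after finitely many steps $A^+=A$. The final set is open and closed in $G$, and therefore contains $G_J=\bigcup_{j\in J}G_j$. By Eq. 6,

$$U(G_J)=\Big\{z\in K\ \Big|\ z+r\sum_{j\in J}g_j\in\Sigma\Big\}\quad\text{for every choice of }g_j\in G_j. \tag{7}$$

In particular, $U(G_J)$ is closed in $K$.

The group generated by $G_j-G_j$ is dense in $\mathrm{span}(G_j-G_j)$. Indeed, the identity component of its closure is a linear subspace, and it contains the connected set $G_j-g_j$.

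Let $z=\sigma+v\in K$, with $\sigma\in\Sigma$ and $v\in L_J$. Choose $v_n\to v$ in $L_J$, each $v_n$ being a difference of two finite sums from $G_J$. Choose also a finite sum $\bar w$ from $G_J$ with $F(\bar w)=F(G_J)$. For large $n$, the vector

$$\sigma+v_n+\bar w=z+(\bar w+v_n-v)$$

lies in $K$, and it is repaired by the subtracted terms of $v_n$. Taking the limit gives $z+\bar w\in U(G_J)$, and hence $z\in U(G_J)$. We have shown that

$$K\cap(\Sigma+L_J)\subset U(G_J). \tag{8}$$

Finally, let $k=r(m+1)$ and $w\in C_J$. Each $G_j$ lies in an affine space of dimension $m$. By Carathéodory's theorem, each summand of $w$ therefore gives weight at least $1/(m+1)$ to some $g_j\in G_j$. Hence

$$kw=r\sum_{j\in J}g_j+(k-r)w',\qquad w'\in C_J.$$

Applying Eqs. 8 and 7 to $z+(k-r)w'$ proves Eq. 4.

*Necessity of B1.* Let $F$ be complete, and put $J=J(F)$ and $g=\sum_{j\in J}g_j$. Suppose that $\lambda_n\in\Lambda_F$ and $\lambda_n\to\lambda$. The set $C_J\subset\Lambda_F$ contains a relative interior point of $F$. After adding a large integer multiple of this point, we may assume that every $\lambda_n$ lies in $F$.

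For a large integer $N_n$ we have $\lambda_n+N_ng\in K\cap(\Sigma+L_J)$. By B2, $\lambda_n+(N_n+k)g\in\Sigma$. Let $W$ be the span of the $u_\ell$ in $F$. Including the slack part of $(N_n+k)g$ in the vector being repaired, and shortening the repair to at most $r$ terms, we obtain

$$\lambda_n+rg\in\Sigma+W.$$

The set $\Sigma+W$ is closed, because for each vector of type counts it is the sum of a compact set and a polyhedral cone. Thus $\lambda+rg=\sigma+v$ with $\sigma\in\Sigma$ and $v\in W$. Then $\sigma\in\mathrm{span}(F)$, so $\sigma\in\Sigma\cap F\subset\Lambda_F$. It follows that $\lambda\in\Lambda_F$.

*Sufficiency.* Assume B1 and B2. For a set $J$ of mode indices, let

$$F_J=F\Big(\bigcup_{j\in J}G_j\Big),\qquad J'=J(F_J)\supset J.$$

Starting from any $J_0$, the sequence $J_0\subset J_0'\subset J_0''\subset\cdots$ stops at a set $\bar J$. The face $F=F_{\bar J}$ is complete, with $J(F)=\bar J$. Fix $H>0$ and put

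$$Z=\{z\in K\cap(\Sigma+\Lambda_F)\mid \mathrm{dist}(z,F)\le H\}.$$

Note that $Z+(F\cap\Lambda_F)\subset Z$. We prove by backward induction along the sequence that, for each of its members $J$, there is a positive integer $N$ with

$$Z+Nw\subset\Sigma\quad\text{for all }w\in C_J. \tag{9}$$

It is enough to find one integer $N\ge1$ and one $w\in C_J$ with

$$Z+Nw\subset\Sigma+L_J. \tag{10}$$

Indeed, Eq. 10 then holds for every $w\in C_J$, and B2 gives Eq. 9 with $N+k$ in place of $N$.

Consider first $J=\bar J$. Write $z\in Z$ as $\sigma+\lambda$, where $\lambda\in\Lambda_F$ and $\sigma\in\Sigma$ uses only modes outside $\bar J$. The convex hull of those modes is compact, and it misses $\mathrm{span}(F)$ because $F$ is a complete face. Since $\mathrm{dist}(\sigma,\mathrm{span}(F))\le H$, the vector $\sigma$ is bounded uniformly over $Z$. Hence $\lambda$ is at a bounded distance from $F$.

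Every point of $F$ has the form $\sum_{j\in\bar J}\tau_jw_j$, with $\tau_j\ge0$ and $w_j\in\mathrm{conv}(G_j)$. Taking integer parts, as in Khovanskii's analysis of finite sumsets [12], we get

$$\lambda=\sum_{j\in\bar J}\lfloor\tau_j\rfloor w_j+\lambda',$$

where the sum lies in $\Sigma+L_{\bar J}$, and $\lambda'\in\Lambda_F$ is uniformly bounded. By B1, $\lambda'$ lies in one of finitely many cosets of $V_F$. Consequently

$$\lambda'\in\sum_{j\in\bar J}a_jg_j+L_{\bar J},$$

with uniformly bounded coefficients $a_j$ that are integers for $j\le q$. Adding a sufficiently large fixed multiple of $\sum_{j\in\bar J}g_j$ makes all coefficients nonnegative. This gives Eq. 10.

Now suppose that Eq. 9 holds for $J'$. Choose $g_j\in G_j\cap F_J$ for $j\in J'$, and let $\sigma_0=N\sum_{j\in J'}g_j$. Then $Z+\sigma_0\subset\Sigma$. Choose $w\in C_J$ in the relative interior of $F_J$. For a large integer $M$, the vector $Mw-\sigma_0$ lies in $F_J\subset F$, and it also lies in $\Lambda_F$. Therefore

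$$Z+Mw\subset Z+\sigma_0\subset\Sigma.$$

This gives Eq. 10 for $J$ and completes the induction.

Suppose, to obtain a contradiction, that $r=\infty$. The proof of Proposition 1 provides minimal repairs of short vectors $z_n$ whose lengths tend to infinity. Split the slack in $z_n$ into whole copies of the $u_\ell$ and a remainder with coordinates below 1. For each mode, count its terms in the repair or among these copies. Pass to a subsequence on which each count either is bounded or tends to infinity, and let $J_0$ index the modes of the second kind.

Let $\hat z_n$ be the sum of the at most $m$ mixing units in $z_n$, the slack remainder, and all terms from modes outside $J_0$. These vectors are bounded and lie in $K$. Adding the terms from $J_0$ gives an element of $\Sigma$, so $\hat z_n\in\Sigma+\Lambda_F$. Thus $\hat z_n\in Z$ for a suitable $H$.

For large $n$, take $N$ terms from each mode in $J_0$. Their sum is $Nw$ for some $w\in C_{J_0}$, so by Eq. 9 adding them to $\hat z_n$ gives an element of $\Sigma$. Restoring the remaining slack, we find that a sublist of bounded length repairs $z_n$. This contradicts minimality. Q.E.D.

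In several cases the criterion is more explicit. We write $S^{(k)}=S+\dots+S$, with $k$ summands.

**Corollary:** Let the types satisfy A2 and A4. In (a) through (c), assume that there is a single type and that $S=h(X)$ is connected.

(a) $\Gamma$ is bounded if and only if $S^{(k)}+R^m_+$ is convex for some $k\ge1$. In that case $\Gamma(I)\le m+k$.

(b) If each nonzero $\mu\ge0$ attains its minimum over $S$ at only finitely many points, then $\Gamma$ is bounded if and only if A3\* holds.

(c) If $S$ is a finite union of polytopes, then $\Gamma$ is bounded if and only if $S$ contains an initial segment at each end of each bounded edge of $\mathrm{conv}(S)+R^m_+$.

(d) If the list includes the type $X=[0,1]$, $h(x)=(x,\dots,x)$, then $\Gamma$ is bounded if and only if every type satisfies A3\*.

(e) If every $S_t$ is given as a finite union of rational polytopes, then boundedness of $\Gamma$ is decidable.

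**Proof:** (a) Taking $z=0$ in B2 gives

$$k\,\mathrm{conv}(S)\subset S^{(k)}+R^m_+, \tag{11}$$

which is equivalent to the stated convexity. Conversely, Eq. 11 shows that $\Sigma$ contains every point of $K$ whose type coordinate is a multiple of $k$. Hence $r\le k-1$, and Eq. 3 applies.

(b) Assume Eq. 11, and let $M_\mu$ be the finite set of minimizers of a nonzero $\mu\ge0$. Let $y$ be a componentwise minimal point of $\mathrm{conv}(M_\mu)$. We have $ky\ge s_1+\dots+s_k$ with $s_i\in S$. Multiplying by $\mu$ shows that every $s_i$ lies in $M_\mu$, and minimality then forces equality. There are therefore only finitely many such points $y$.

If $\mathrm{conv}(M_\mu)+R^m_+$ had two vertices, it would have a bounded edge, all of whose points are minimal. Hence $M_\mu$ has a least element. Every point of $\mathrm{conv}(S)+R^m_+$ lies above a boundary point of that set, hence above a point of some $\mathrm{conv}(M_\mu)$, and hence above a point of $S$. This is A3\*. The converse follows from (a).

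(c) Assume Eq. 11, and let $y\ne v$ approach an endpoint $v$ along a bounded edge. In $ky\ge\sum s_i$, equality holds and all $s_i$ lie on the edge, since the edge is a bounded face. They lie within $k|y-v|$ of $v$ and are not all equal to $v$. The intersection of $S$ with the edge is a finite union of closed segments and points, so it contains an initial segment at $v$.

Conversely, a point of $k\,\mathrm{conv}(S)$ lies above $\sum_v\tau_vv$, where $v$ runs over the vertices of $\mathrm{conv}(S)+R^m_+$, $\tau_v\ge0$, and $\sum\tau_v=k$. Let $v_0$ have the largest weight, and write

$$\sum_v\tau_vv=\sum_{v\ne v_0}\lfloor\tau_v\rfloor v+nv_0+d,\qquad d=\sum_{v\ne v_0}(\tau_v-\lfloor\tau_v\rfloor)(v-v_0),$$

where $n\ge\tau_{v_0}$ is an integer. The vector $d$ is a combination of the edge directions at $v_0$ with bounded nonnegative coefficients. Directions of unbounded edges are nonnegative and may be dropped. The rest is obtained by moving a bounded number of the $n$ units along the initial segments. Since $n\to\infty$ with $k$, Eq. 11 holds for large $k$.

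(d) Let $J$ consist of the mode of the special type. Then $L_J$ contains $(0,(1,\dots,1))$. For any other type $t$ and any $y\in\mathrm{conv}(S_t)$, it follows that $(e_t,y)\in K\cap(\Sigma+L_J)$. Apply B2 with the special units at $x=0$. These units cannot consume less than zero, so some point of $S_t$ lies below $y$. Conversely, if every type satisfies A3\*, then $r=0$.

(e) Condition B1 holds because $V_F$ and the $g_j$ can be described rationally. A sum of $n$ points of a polytope $Q$ is just a point of $nQ$, which is a linear condition in the point and $n$ jointly. Thus B2 is a first-order sentence of linear arithmetic over the reals with a predicate for the integers. That theory is decidable [13]. Q.E.D.

Parts (b) and (d) show that the assumption of [1], in the form A3\*, cannot be weakened at all in two broad situations. Part (a) shows that for a single connected type the only possible weakening is to group the units. For instance, a unit on the unit circle, with an equality constraint on the sum, violates A3\*. Two such units generate a disk, so (a) applies with $k=2$. The two-product unit of Section 1 fails the test in (c).

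## 4. AN ESTIMATE FOR LIPSCHITZ COSTS

The costs in the lower bound of Proposition 1 may become steeper as $I$ grows. If their slopes are bounded, intermediate rates appear.

Consider one type $(X,h)$, with $h$ Lipschitz. Let $\Delta$ be the unit simplex in $R^m$, put $\phi(\mu)=\min_X\mu'h$, and fix $\gamma\ge1$.

**Assumption A5:** Every $\bar\mu\in\Delta$ has a neighborhood in $\Delta$ on which there are continuous functions $x^1(\mu),\dots,x^p(\mu)\in X$ and a constant $c>0$ such that

$$\mu'h(x)-\phi(\mu)\ge c\min_j|x-x^j(\mu)|^\gamma\quad\text{for all }x\in X. \tag{12}$$

Moreover, the vectors $(1,h(x^j(\bar\mu)))$, together with the $u_\ell$ for which $\bar\mu_\ell=0$, are linearly independent.

Equation 12 holds with $\gamma=2$ when $X$ is a finite disjoint union of compact convex sets on which the components of $h$ are strongly convex. One takes the $x^j(\mu)$ to be the minimizers on those sets that are optimal at $\bar\mu$.

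**Proposition 3:** Under A1, A2, and A5, for units of one type with Lipschitz $h$ and costs of Lipschitz constant at most 1,

$$\inf(P)-\sup(D)=O(I^{1-1/\gamma}). \tag{13}$$

The implied constant depends only on $(X,h)$ and $\gamma$. For every $\gamma\ge1$ the exponent is best possible, even with $m=2$ and identical linear costs.

**Proof:** Shrink the neighborhoods in A5 so that the independence is uniform on each, and so that $\mu_\ell$ is bounded below whenever $\bar\mu_\ell>0$. Finitely many of them cover $\Delta$. Put

$$s=\min_{\mu\in\Delta}[\mu'b-I\phi(\mu)]\ge0,\qquad \delta=s^{1/\gamma}I^{1-1/\gamma},$$

and let $\mu$ attain the minimum. By the minimax theorem, some relaxed solution leaves slack at least $s$ in every constraint.

For any relaxed solution, with total measure $\pi=\sum_i\pi_i$ and slack $v$, we have

$$\int[\mu'h-\phi(\mu)]\,d\pi+\mu'v=s.$$

By Eq. 12 and Hölder's inequality, moving all the mass to the nearest points $x^j(\mu)$ has transportation cost $O(\delta)$. If $s\le I$, then $s\le\delta$, and the resulting masses $n_j$ satisfy

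$$\sum_jn_j\big(1,h(x^j(\mu))\big)+\sum_{\ell:\,\bar\mu_\ell=0}v_\ell u_\ell=(I,b)+O(\delta).$$

Independence determines the $n_j$ to within $O(\delta)$. Hence the total measures of any two relaxed solutions are at transportation distance $O(\delta)$. This is also true for $s>I$, since then $\delta\ge I$.

Transporting an optimal relaxed solution, we conclude that the total measure of any relaxed solution can be distributed among the units at cost at most $\sup(D)+O(\delta)$.

Let $s_0=1+(m+1)\,\mathrm{diam}\,h(X)$. If $s\le s_0$, apply this conclusion to the $I$ decisions of a feasible solution. The result is a fractional assignment of those decisions to the units. By Birkhoff's theorem some permutation costs no more, which gives Eq. 13.

If $s>s_0$, apply the conclusion to a relaxed solution with slack at least $s$. Mix the result, with weight $s_0/s$, with an optimal relaxed solution. The mixture has slack at least $s_0$, and its cost is at most

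$$\sup(D)+O(\delta/s)\le\sup(D)+O(I^{1-1/\gamma}).$$

By the Shapley-Folkman theorem we may assume that at most $m+1$ units mix. Give those units arbitrary decisions. The slack preserves feasibility, and the cost rises by $O(1)$.

For sharpness, let $X=[-1,1]\cup\{2\}$, $f_i(x)=x$, and $b=(1,0)$, with

$$h(x)=(|x|^\gamma,|x|^\gamma)\ \text{ on }[-1,1],\qquad h(2)=(1,-1).$$

Assumption A5 holds with $x^1=0$ and $x^2=2$. If $n$ units choose 2, and $Q$ is the sum of $|x_i|^\gamma$ over the others, the constraints read $Q\le1-n$ and $Q\le n$. They force $Q=0$, so $\inf(P)=0$.

A relaxed solution may put mass $1/2$ at 2 and the remaining mass at $-(2I-1)^{-1/\gamma}$. The gap is therefore at least $\frac12(2I-1)^{1-1/\gamma}-1$. Q.E.D.

The case $\gamma=2$ shows that without A3, one isolated decision and two convex quadratic constraints can produce a gap of order $\sqrt I$ even for a fixed linear cost. The absence of intermediate rates in Proposition 1 is a consequence of asking, as in [1], for an estimate that is uniform over all bounded costs.

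## REFERENCES

1. Bertsekas, D.P. and N.R. Sandell, Jr., "Estimates of the Duality Gap for Large-Scale Separable Nonconvex Optimization Problems," Proc. IEEE Conference on Decision and Control, 1982, pp. 782-785.

2. Aubin, J.P. and I. Ekeland, "Estimates of the Duality Gap in Nonconvex Optimization," Math. Oper. Res., Volume 1, 1976, pp. 225-245.

3. Udell, M. and S. Boyd, "Bounding Duality Gap for Separable Problems with Linear Constraints," Comput. Optim. Appl., Volume 64, 2016, pp. 355-378.

4. Bi, Y. and A. Tang, "Refined Shapley-Folkman Lemma and Its Application in Duality Gap Estimation," arXiv:1610.05416.

5. Kerdreux, T., I. Colin, and A. d'Aspremont, "An Approximate Shapley-Folkman Theorem," arXiv:1712.08559.

6. Vujanic, R., P. Mohajerin Esfahani, P. Goulart, S. Mariethoz, and M. Morari, "A Decomposition Method for Large Scale MILPs, with Performance Guarantees and a Power System Application," Automatica, Volume 67, 2016, pp. 144-156.

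7. Dey, S.S. and J. Xu, "Asymptotically Strong Dual of Smooth Nonconvex Problems: A Smooth Shapley-Folkman Perspective," arXiv:2601.19003.

8. Hübner, T., "Why Is the European Electricity Auction Often in Equilibrium? Duality Gaps in Partially Nonconvex Optimization," arXiv:2503.02464.

9. Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time," Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021.

10. Brand, C., M. Koutecký, A. Lassota, and S. Ordyniak, "Separable Convex Mixed-Integer Optimization: Improved Algorithms and Lower Bounds," Proc. European Symposium on Algorithms, 2024.

11. Geroldinger, A. and W. Hassler, "Local Tameness of v-Noetherian Monoids," J. Pure Appl. Algebra, Volume 212, 2008, pp. 1509-1524.

12. Khovanskii, A.G., "Newton Polyhedron, Hilbert Polynomial, and Sums of Finite Sets," Funct. Anal. Appl., Volume 26, 1992, pp. 276-281.

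13. Weispfenning, V., "Mixed Real-Integer Linear Quantifier Elimination," Proc. International Symposium on Symbolic and Algebraic Computation, 1999, pp. 129-136.
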